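\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Vstar}{V^{\star}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\one}{\mathbf{1}}

\title{Dual-Price Policies with Vanishing Certified Gaps\\
for Relocating, Clock-Constrained Resources in Every Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A carrier that accepts a load commits a truck, moves it, and spends its
driver's hours. Chandrasekaran (2026) proved that prices fitted on one
sample path are asymptotically optimal for this problem under four
conditions: no market runs short of trucks, clocks never bind, the
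fluid LP is nondegenerate, and rewards are homogeneous on each
lane--hour.

We remove all four, using a new dual-price policy that is also fitted
on one path. States, loads, feasibility and transitions may be
arbitrary measurable objects. We need only bounded rewards and a bound
on the number of loads per truck. With $K$ trucks and proportional
Poisson demand, the policy earns at least
$KV_B-O(\sqrt{BK\log K})$. Here $V_B$ is the best value of a fluid plan
with density at most $B$, and the constant does not depend on the state
or load space. The expected Lagrangian bound is at most
$K\lim_{B\to\infty}V_B$. So the policy is asymptotically optimal, and
its certified gap is $o(K)$, in every regime (Theorem~1).

On hourly grids the logarithm disappears. In the original lane model
with slack clocks, a threshold table has certified gap $O(\sqrt K)$ at
any level of contention (Theorem~2). Both of these rates are optimal,
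even among policies that know the demand law (Theorem~3).
\end{abstract}

\section{Introduction}
\label{sec:intro}

Bid acceptance matters most when trucks are scarce. A load taken now
can leave a market empty in the afternoon, or leave a driver without
the hours for a better load. Chandrasekaran~\cite{C} models this as a
weakly coupled dynamic program. He fits prices on one training path and
certifies each run against a Lagrangian upper bound.

The main theorem of that paper \cite[Theorem~2]{C} gives regret $o(K)$
for a fleet of size $K$. It assumes idle trucks in every market at all
times (A1), slack clocks and windows (A2), nondegeneracy (A3, A3$'$),
and homogeneous rewards on finitely many cells (A4). It also needs
exactly optimal training duals. Scarcity, binding clocks and inexact
duals are left open \cite[Remark~4]{C}. So is the behavior of the
Lagrangian slack as fleet and demand grow together
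\cite[Remark~5]{C}.

We ask: \textbf{does one sample path suffice for certified asymptotic
optimality when capacity and clocks both bind?} It does, and no
structure on the dynamics is needed. The policy has to change, since
the rule of \cite{C} can lose almost all of the optimum under scarcity
(Remark~\ref{rem:fail}).

\begin{enumerate}
\item \textbf{Model (\S\ref{sec:model}).} We write the fluid problem
  over densities of whole truck itineraries. This covers continuous
  clocks, hard appointment windows, state-dependent rewards and
  arbitrary time variation in demand.
\item \textbf{Policy and certificate
  (\S\ref{sec:policy}--\ref{sec:certs}).} One subgradient pass over the
  training path defines prices for all possible loads, including those
  never observed. An online rounding step turns the prices into
  assignments.
\item \textbf{Fluid consistency (\S\ref{sec:fluid}).} The policy, the
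  hindsight optimum and the Lagrangian bound have the same limit per
  truck, and the policy has a finite-$K$ guarantee
  (Theorem~\ref{thm:main}). The gap is $O(\sqrt K)$ in finite hourly
  models with arbitrary clocks (Corollary~\ref{cor:cells}). A simpler
  policy gives $O(\sqrt K)$ in the continuous-time lane model
  (Theorem~\ref{thm:lane}).
\item \textbf{Limits (\S\ref{sec:limits}).} The error term
  $\sqrt{BK}$ is necessary. We also find the exact exponent at which
  scale replaces foresight. If a truck serves at most $H$ loads, an
  online fleet of order $K_0^H$ nearly matches, per truck, a
  clairvoyant fleet of size $K_0$. No smaller power does
  (Corollary~\ref{cor:scale}, Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Related work}
\label{sec:related}

\paragraph{Fluid control of fleets.} The model, the certificate and the
question are from \cite{C}. Fluid and bid-price controls are classical
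\cite{GvR,TvR}. Asymptotic optimality for relocating resources is known
on networks with discrete locations and known demand \cite{BDLY,BBC}.
Recent work treats fluid models with battery states \cite{ABZ} and
long-run average assignment of reusable resources \cite{Gur}. Our
setting has a finite horizon, general state spaces and an unknown
demand law.

\paragraph{Allocation from one sample.} For consumable resources,
\cite{GSW} gives a near-optimal single-sample policy under large
budgets. Feng, Jiang and Wang \cite{FJW} obtain regret
$\widetilde O(\sqrt n)$ over $n$ requests, with finitely many
consumption types and regular reward densities. Further assumptions
give polylogarithmic regret \cite{FJW,XSGYJ}; Theorem~\ref{thm:lower}
excludes such rates here. In these papers the resources do not change
state, and there are finitely many capacity constraints. Feature-based
dynamic matching \cite{CKKZ} allows continuous types and bounds online
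regret through hindsight values at smaller scales, as our
Corollary~\ref{cor:scale} does. There, demand is i.i.d.\ and each unit
is used once. We know of no earlier guarantee for repeated,
state-changing service with general measurable primitives.

\paragraph{Dual updates and optimal transport.} A density cap is the
device of capacity-constrained transport \cite{KM}. Related packing
limits appear for graphons \cite{HHP}. Dual potentials are learned as
functions from sample streams in \cite{GCPB,MP}. Averaging primal
responses, and deducing feasibility from bounded duals, are standard
\cite{NO,LSY,BLM}. We combine these ideas, and add a second-moment
bound that gives the sharp dependence on the cap.

\paragraph{Rounding.} Spread-out fractional packings round with little
loss offline \cite{Kahn}, and online in graphs \cite{BSVW}. We use the
dependent rounding of \cite{Sri} at each arrival. We also keep a
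simulated state for each truck, as \cite{HXCW} does for bandit arms.
Our addition is a quantitative online bound for chains
(Lemma~\ref{lem:round}).

\section{Model}
\label{sec:model}

\subsection{Trucks, loads, and chains}

Truck states $x$ and loads $\ell$ lie in standard Borel spaces. A load
has an arrival time $t(\ell)\in[0,T]$. Feasibility $f(x,\ell)$, the
transition $S(x,\ell)$, the profit $r(x,\ell)$ and the terminal value
are known measurable maps. Since $\ell$ includes its time, rest between
loads is part of $f$ and $S$.

At scale $K$ the loads form a Poisson process $\xi$ with intensity
$K\Lambda$. The measure $\Lambda$ is unknown. It has finite mass $\rho$,
and its time marginal has no atoms. Put $N=|\xi|$. The initial states
$x_1,\dots,x_K$ are either i.i.d.\ with law $\mu$ and independent of
$\xi$, or deterministic with empirical law $\mu$.

A \emph{list} is a finite, possibly empty, sequence of loads in
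increasing time order. A \emph{chain} $c=(x;s)$ is an initial state and
a list, and $|c|$ is its number of loads. It is \emph{feasible} if a
truck starting at $x$ can serve $s$ in order. Prefixes of feasible
chains are feasible. The value $v(c)$ is total profit plus terminal
value, minus the terminal value of staying idle. We set $v=0$ on
infeasible chains. All values are thus measured relative to rejecting
everything, which changes no gap.

\begin{assumption}
\label{ass:only}
There are $H\ge1$ and $R>0$ such that every feasible chain has
$|c|\le H$ and $|v(c)|\le R$.
\end{assumption}

This holds when rewards are bounded and each service takes some minimum
time. From now on lists have at most $H$ loads. \emph{The letter $C$
denotes constants that depend only on $\rho$ and $H$.}

We write $c\cup\ell$ for insertion in time order, and $h\ell$ or $hs$
for appending to a chain $h$. A term containing one of these is zero if
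the result is too long or not in increasing time order.

One special case gives a sharper rate. The model is \emph{slotted} if:
$T$ is an integer; a load consists of a time and a mark; within each
hour, $\Lambda$ is the product of uniform time and a measure on marks;
feasibility and values depend on times only through their hours; and no
feasible chain has two loads in one hour. Marks and clocks remain
arbitrary. Put
\[
  \kappa=\ln(eK)\ \text{ in general},\qquad
  \kappa=\min\{T,\ln(eK)\}\ \text{ in slotted models}.
\]

\subsection{Control problem and Lagrangian bound}

An online policy rejects each load, or assigns it to a feasible truck,
on arrival. A \emph{realized chain} is a truck $k$ together with a list
from $\xi$, started at $x_k$. For load prices $\lambda\ge0$, the bound
of \cite{C} is
\[
  L(\lambda;\xi)=\sum_{\ell\in\xi}\lambda_\ell+\sum_{k}
  \max_{c}\Bigl[v(c)-\sum_{\ell\in c}\lambda_\ell\Bigr],
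\]
where $c$ ranges over the feasible realized chains of truck $k$. By LP
duality, $\min_\lambda L$ is the best value of a fractional packing of
these chains that uses each truck and each load at most once
\cite[Lemma~4]{C}.

Let $V^\pi(K)$, $\Vstar(K)$ and $\bar L(K)$ be the expectations of the
policy's value, the hindsight optimum and $\min_\lambda L$. The three
are ordered in this way on every path. We call $\bar L(K)-V^\pi(K)$ the
\emph{expected certified gap}.

\subsection{Fluid plans}

Let $\Lambda^*$ be the measure on lists that equals
$\Lambda^{\otimes j}$ on time-ordered $j$-tuples and gives the empty
list mass one. Put $\nu=\mu\otimes\Lambda^*$. Both have mass
$A=\sum_{j\le H}\rho^j/j!$. Norms of functions on chains refer to $\nu$.

An \emph{item} $z$ is an initial state or a load. Items carry the
measure $\sigma=\mu+\Lambda$. For a function $p\ge0$ on chains, define
its usage of each item and its value by
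\[
  u_p(x)=\int p(x;s)\,\Lambda^*(ds),\qquad
  u_p(\ell)=\int p(c\cup\ell)\,\nu(dc),\qquad
  J(p)=\int vp\,d\nu .
\]
For a function $\lambda$ on items, let $\lambda(c)$ be its sum over the
initial state and the loads of $c$. Fubini's theorem gives
\begin{equation}
  \int\lambda(c)\,p(c)\,\nu(dc)=\int\lambda\,u_p\,d\sigma .
  \label{eq:adj}
\end{equation}

A \emph{plan} is a function $p\ge0$, supported on nonempty feasible
chains, with $u_p\le1$ almost everywhere. Define
\[
  V_B=\sup\{J(p):p\text{ a plan},\ p\le B\},\qquad
  V_\infty=\sup\{J(p):p\text{ a plan}\}.
\]
Every plan has $\int p\,d\nu\le1$, and $\min(p,B)$ is again a plan.
Dominated convergence gives
\begin{equation}
  V_B\uparrow V_\infty\qquad(B\to\infty).
  \label{eq:mono}
\end{equation}

We use two facts about a Poisson process $\zeta$ of intensity
$\theta\Lambda$ \cite[Theorems~4.4 and~18.7]{LP}. The Mecke formula says
that, for $\phi\ge0$,
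\begin{equation}
  \E\sum_{s\subseteq\zeta}\phi(s,\zeta)
  =\int\theta^{|s|}\,\E\,\phi(s,\zeta\cup s)\,\Lambda^*(ds).
  \label{eq:mecke}
\end{equation}
In particular, realized chains have intensity $K^{|c|+1}\nu(dc)$. The
Poincar\'e inequality says that, for square-integrable $Z$,
\begin{equation}
  \Var Z(\zeta)\le\theta\int
  \E\bigl(Z(\zeta\cup\ell)-Z(\zeta)\bigr)^2\,\Lambda(d\ell).
  \label{eq:poincare}
\end{equation}

\section{The Chain-Price Policy}
\label{sec:policy}

The policy $\pi_B$ has one parameter, a cap $B\in[1,K]$.

\subsection{Prices and continuation weights}

Take one independent training instance at scale $K$. Send each of its
loads to one of $K$ blocks, uniformly at random. The blocks
$\zeta_1,\dots,\zeta_K$ are independent Poisson processes of intensity
$\Lambda$. Give block $i$ an independent initial state $X_i\sim\mu$.
For an i.i.d.\ fleet, use the training fleet. For a deterministic
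fleet, sample its states with replacement.

Put $\eta=R/\sqrt{BK}$ and $\lambda_1\equiv0$. For $i=1,\dots,K$, define
for \emph{all} chains $c$ and items $z$:
\begin{align}
  p_i(c)&=B\,\one\{v(c)>\lambda_i(c)\},\nonumber\\
  \hat u_i(x)&=\sum_{s\subseteq\zeta_i}p_i(x;s),\qquad
  \hat u_i(\ell)=\sum_{s\subseteq\zeta_i}p_i\bigl((X_i;s)\cup\ell\bigr),
  \nonumber\\
  \lambda_{i+1}(z)&=\bigl[\lambda_i(z)+\eta(\hat u_i(z)-1)\bigr]_+ .
  \label{eq:update}
\end{align}
An item's price rises when it would complete a profitable chain with
the current block. Prices are nonnegative, so $p_i$ vanishes on empty
and infeasible chains.

The \emph{continuation weight} of a chain $h$ counts the training
continuations that make it profitable net of prices:
\begin{equation}
  \Fh(h)=\frac1K\sum_{i=1}^K\sum_{s\subseteq\zeta_i}p_i(hs).
  \label{eq:Fhat}
\end{equation}
Set $a(h)=K^{-|h|}\Fh(h)$ for nonempty $h$, and $a(h)=1$ for empty $h$.

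These functions have a finite representation. Store $\lambda_i(z)$ for
the items $z$ of block $i$. For any new item, one pass through
\eqref{eq:update} then gives all $K$ of its prices. Training takes at
most $CK^2$ chain evaluations in expectation, and so does each decision
below. No LP is solved.

\subsection{Policy}

Each truck keeps a \emph{nominal chain} $h_k$, initially empty, and a
budget $b_k$, initially $1$. All trucks start \emph{active}. When a load
$\ell$ arrives, do the following.

\emph{Step 1: bid.} For every truck, active or not, set
$y_k=\min\{b_k,a(h_k\ell)\}$ and $q_k=y_k/b_k$.

\emph{Step 2: draw.} Draw indicators $I_k$ with means $q_k$ by dependent
rounding (Lemma~\ref{lem:dep}). If $I_k=1$, replace $(h_k,b_k)$ by
$(h_k\ell,y_k)$. Otherwise replace $b_k$ by $b_k-y_k$.

\emph{Step 3: assign.} Give the load to the first active truck with
$I_k=1$, and reject it if there is none. Any other active truck with
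$I_k=1$ is \emph{retired} and serves no more loads.

Budgets stay positive almost surely. An active truck has served exactly
its nominal chain, and $a(h\ell)>0$ only if $h\ell$ is feasible. So every
assignment is feasible.

\section{Certified Gaps}
\label{sec:certs}

The Lagrangian bound sees the future and may split trucks. Even so, its
average solution is a plan.

\begin{lemma}[Fluid ceiling]
\label{lem:ceiling}
For every $K$, $\ \bar L(K)\le KV_{K^H}\le KV_\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1 (average the packing).} Let $(\chi_c)$ be the optimal
fractional packing of nonempty feasible realized chains that has least
Euclidean norm. This is a measurable choice. Define
$\Gamma(D)=K^{-1}\E\sum_c\chi_c\one\{c\in D\}$. Then
$\int v\,d\Gamma=\bar L(K)/K$.

\emph{Step 2 (density).} Since $\chi_c\le1$, \eqref{eq:mecke} gives
$\Gamma(D)\le\int_DK^{|c|}\,d\nu$. So $\Gamma$ has a density $p\le K^H$,
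supported on nonempty feasible chains.

\emph{Step 3 (usage).} For bounded $\lambda\ge0$, the packing
constraints give
\[
  \int\lambda(c)\,d\Gamma\le\frac1K\,
  \E\Bigl[\sum_k\lambda(x_k)+\sum_{\ell\in\xi}\lambda(\ell)\Bigr]
  =\int\lambda\,d\sigma .
\]
By \eqref{eq:adj}, $u_p\le1$ almost everywhere.
\end{proof}

\section{Fluid Consistency in Every Regime}
\label{sec:fluid}

\subsection{The trained plan}

Let $\bar p=K^{-1}\sum_ip_i$ and $F(h)=\int\bar p(hs)\,\Lambda^*(ds)$.
The prices need not converge. We show only that $\bar p$ is nearly a
plan, is nearly optimal, and is well estimated by $\Fh$.

\begin{lemma}[Training]
\label{lem:train}
Put $\varepsilon=\sqrt{B/K}$. With expectations over the training data:
\begin{enumerate}
\item[(a)] $\E(u_{\bar p}(z)-1)_+\le C\varepsilon$ for every item $z$;
\item[(b)] $\E J(\bar p)\ge V_B-CR\varepsilon$;
\item[(c)] $\E\|\Fh-F\|_1\le C\varepsilon$ and $\E\|\Fh\|_2^2\le CB$;
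\item[(d)] $\Fh\le M$ everywhere, for a random $M$ with $\E M=AB$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1 (one block).} Let $\zeta$ be a block and $n(\zeta)$ its
number of lists, so $\E n(\zeta)=A$. For $0\le\phi\le B$ put
$Y=\sum_{s\subseteq\zeta}\phi(s)$. We have $Y\le Bn(\zeta)$, and
$n(\zeta\cup s)\le2^Hn(\zeta)$ for any list $s$. So \eqref{eq:mecke}
gives
\begin{equation}
  \E Y=\int\phi\,d\Lambda^*,\qquad
  \E Y^2\le B\,\E\sum_{s\subseteq\zeta}\phi(s)\,n(\zeta)
  \le2^HAB\,\E Y .
  \label{eq:second}
\end{equation}
The function $p_i$ depends only on earlier blocks. Given those blocks,
$\hat u_i(z)$ therefore has mean $u_i(z):=u_{p_i}(z)$ and second moment
at most $CBu_i(z)$.

\emph{Step 2 (prices stay bounded).} Fix $z$ and drop it from the
notation. If $\lambda_i\ge R$, no chain through $z$ is profitable. Then
$\hat u_i=0$ and the price does not rise. Hence
$\lambda_{K+1}\le R+\eta\max_i\hat u_i$. Also
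$\lambda_{K+1}\ge\eta\sum_i(\hat u_i-1)$. Therefore
\begin{equation}
  \sum_i(\hat u_i-1)\le\sqrt{BK}+\Bigl(\sum_i\hat u_i^2\Bigr)^{1/2}.
  \label{eq:queue}
\end{equation}
Let $U=\E\sum_i\hat u_i$, which is finite. Step~1, \eqref{eq:queue} and
$B\le K$ give $U\le2K+\sqrt{CKU}$. So $U\le CK$, and
\begin{equation}
  \E\sum_i\hat u_i^2\le CBK .
  \label{eq:energy}
\end{equation}

\emph{Step 3 (usage).} Write
$K(u_{\bar p}-1)=\sum_i(\hat u_i-1)+\sum_i(u_i-\hat u_i)$. The second
sum has martingale increments, so its second moment is at most $CBK$ by
\eqref{eq:energy}. Together with \eqref{eq:queue}, this proves (a).

\emph{Step 4 (value).} From \eqref{eq:update},
$\lambda_{i+1}^2\le\lambda_i^2+2\eta\lambda_i(\hat u_i-1)
+\eta^2(\hat u_i-1)^2$. Sum over $i$ and take expectations. For every
item,
\begin{equation}
  \E\sum_i\lambda_i(1-u_i)\le\frac\eta2\,\E\sum_i(\hat u_i-1)^2
  \le CR\sqrt{BK}.
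  \label{eq:cs}
\end{equation}
Let $p\le B$ be a plan. By construction,
$(v(c)-\lambda_i(c))(p_i(c)-p(c))\ge0$ for every $c$. Integrate, and use
\eqref{eq:adj} and $u_p\le1$:
\[
  J(p_i)\ge J(p)-\int\lambda_i(1-u_i)\,d\sigma .
\]
Average over $i$ and apply \eqref{eq:cs}. As $\sigma$ has mass $1+\rho$,
this proves (b).

\emph{Step 5 (continuation weights).} Let $\Fh_i(h)$ be the inner sum in
\eqref{eq:Fhat}. Its conditional means, given earlier blocks, average to
$F(h)$. By \eqref{eq:second}, $\sum_i\E\Fh_i(h)^2\le CBK\,\E F(h)$.
Orthogonality of martingale increments and Jensen's inequality give
\[
  \E\bigl(\Fh(h)-F(h)\bigr)^2\le C\varepsilon^2\,\E F(h),\qquad
  \E\Fh(h)^2\le CB\,\E F(h).
\]
A chain has at most $H+1$ prefixes. So
$\E\int F\,d\nu\le(H+1)\,\E\int u_{\bar p}\,d\mu\le C$ by (a).
Integrating over $h$ and using Cauchy--Schwarz proves (c). For (d), take
$M=BK^{-1}\sum_in(\zeta_i)$.
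\end{proof}

\subsection{The theorem}

\begin{theorem}[Certified consistency in every regime]
\label{thm:main}
Under Assumption~\ref{ass:only}, for all $K\ge1$ and $1\le B\le K$,
\begin{equation}
  KV_B-CR\sqrt{\kappa BK}\;\le\;V^{\pi_B}(K)\;\le\;\Vstar(K)
  \;\le\;\bar L(K)\;\le\;KV_\infty ,
  \label{eq:main}
\end{equation}
where $C$ depends only on $\rho$ and $H$. Now fix the model and $\mu$.
Let $B\to\infty$ with $B\ln K=o(K)$, for example $B=\sqrt K$. Then
\[
  \frac{V^{\pi_B}(K)}K,\quad\frac{\Vstar(K)}K,\quad\frac{\bar L(K)}K
  \;\longrightarrow\;V_\infty .
\]
So the expected certified gap is $o(K)$, and
$V^{\pi_B}(K)/\Vstar(K)\to1$ whenever $V_\infty>0$.
\end{theorem}

\begin{proof}
\emph{Step 1 (upper bounds).} These are weak duality and
Lemma~\ref{lem:ceiling}.

\emph{Step 2 (dispatch follows the trained plan).}
Proposition~\ref{prop:ledger}, proved in Appendix~\ref{sec:app}, shows
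that the policy's expected value given the training data is at least
\begin{equation}
  KJ(\bar p)-CR\Bigl[K\|\Fh-F\|_1+K\!\int(u_{\bar p}-1)_+\,d\sigma
  +\sqrt K\,\|\Fh\|_2+\sqrt{\kappa KM}\Bigr].
  \label{eq:ledger}
\end{equation}

\emph{Step 3 (average over training).} By Lemma~\ref{lem:train}, each
bracketed term has mean at most $C\sqrt{\kappa BK}$, and
$K\,\E J(\bar p)\ge KV_B-CR\sqrt{BK}$. This proves \eqref{eq:main}. The
limits follow from \eqref{eq:mono}.
\end{proof}

\begin{remark}[Proportional placement]
Rounding a placement on finitely many states changes $\mu$ by $O(1/K)$.
This has no effect on the results. If $p$ is a plan for $\mu$, then
$p\min\{1,\mu(x)/\mu'(x)\}$ is a plan for $\mu'$. Its value differs by at
most $R\|\mu-\mu'\|_1$. So each $KV_B$, including $KV_\infty$, moves by
$O(1)$.
\end{remark}

The term $V_B$ can be replaced by the bound for a smaller fleet.

\begin{corollary}[Scale replaces foresight]
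\label{cor:scale}
Let initial states be i.i.d., and let $B=K_0^H\le K$ for an integer
$K_0\ge1$. Then
\[
  \frac{V^{\pi_B}(K)}K\ge\frac{\bar L(K_0)}{K_0}
  -CR\sqrt{\frac{\kappa K_0^H}{K}} .
\]
\end{corollary}

\begin{proof}
Combine \eqref{eq:main} with Lemma~\ref{lem:ceiling} at scale $K_0$.
\end{proof}

\subsection{Square-root rates}

We first allow binding clocks on an hourly grid.

\begin{corollary}[Hourly models with clocks]
\label{cor:cells}
Take a slotted model whose loads fall into finitely many cells, each
within one hour. Suppose feasibility depends only on the initial state
$x$ and the sequence $\mathbf j$ of cells. Suppose feasible chains have
$v(c)=v_0(x,\mathbf j)+\sum_{\ell\in c}g(\ell)$, with $v_0$ and $g$
bounded. Then $V_{B_0}=V_\infty$ for some finite $B_0$. For every fixed
$B\ge B_0$, the expected certified gap of $\pi_B$ is $O(\sqrt K)$.
\end{corollary}

\begin{proof}
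\emph{Step 1 (reduce).} For a plan $p$, let $\gamma_{\mathbf j}(x)$ be the
integral of $p(x;\cdot)$ over lists with cell sequence $\mathbf j$. Let
$u=u_p$ on loads. Then $\gamma\ge0$ vanishes on infeasible sequences,
$\sum_{\mathbf j}\gamma_{\mathbf j}\le1$, and $0\le u\le1$. For each cell
$j$,
\[
  \sum_{\mathbf j\ni j}\int\gamma_{\mathbf j}\,d\mu
  =U_j:=\int_ju\,d\Lambda .
\]
Also
$J(p)=\sum_{\mathbf j}\int v_0\gamma_{\mathbf j}\,d\mu+\int gu\,d\Lambda$.
These constraints define a weak-$*$ compact set of pairs $(\gamma,u)$ in
$L^\infty$, and this objective is weak-$*$ continuous. Take a maximizer.
Its value is at least $V_\infty$.

\emph{Step 2 (rebuild).} Set
$p(x;\ell_1,\dots,\ell_d)=\gamma_{\mathbf j}(x)\prod_iu(\ell_i)/U_{j_i}$.
If some $U_{j_i}=0$, then $\gamma_{\mathbf j}=0$ almost everywhere, and we
put $p=0$. The cells of a feasible chain lie in distinct hours, so the
integrals of $p$ factor. Hence $p$ is a bounded plan with the same
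$(\gamma,u)$. Apply \eqref{eq:main}.
\end{proof}

Next we keep continuous time and assume (A2) of \cite{C}. In this
\emph{lane model} there are $n$ lane--hour cells. Each has an origin $o$,
a destination $\delta$ and a real occupation time $\tau>0$. Trucks start
idle, with deterministic placement $\mu$. A truck can serve a load exactly
when it is idle at the origin. Chain values are sums of load gains
$g(\ell)\in[-R,R]$, where the gain is profit plus the change in terminal
value. Within a cell, the arrival time is uniform and independent of the
gain. The law of the gain is arbitrary.

An acceptance rule $\alpha(\ell)\in[0,1]$ leaves market $m$ with idle
mass
\[
  z_m(t)=\mu(m)+\int\alpha(\ell)\bigl[
  \one\{\delta=m,\ t(\ell)+\tau\le t\}-\one\{o=m,\ t(\ell)\le t\}
  \bigr]\Lambda(d\ell).
\]
Let $V_f$ be the supremum of $\int g\alpha\,d\Lambda$ subject to $z\ge0$.
For homogeneous gains this is the continuous fluid problem of \cite{C}.
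Here classical thinning \cite{GvR} with quantile thresholds suffices.
Such thresholds are used in \cite{FJW} and proposed in
\cite[Remark~2]{C}.

\begin{theorem}[The lane model at any contention]
\label{thm:lane}
In the lane model, a table policy $\pi$ fitted by one finite LP on one
training path satisfies, for every $K$,
\[
  KV_f-24R\sqrt{n\rho K}-2R\rho\;\le\;V^\pi(K)\;\le\;\bar L(K)
  \;\le\;KV_f .
\]
\end{theorem}

\begin{proof}
Let $\rho_j$ be the mass of cell $j$. Define the penalized value
\[
  \Psi(\alpha,\Lambda)=\int g\alpha\,d\Lambda
  -R\sum_m\sup_t\,(-z_m(t))_+ .
\]

\emph{Step 1 (ceiling).} Along a feasible chain, departures from $m$ by
time $t$ exceed completions into $m$ by at most one, and only if the
chain starts in $m$. Integrate this against a plan $p$, using
\eqref{eq:adj}. The rule $\alpha=u_p$ then has $z\ge0$ and value $J(p)$.
So $V_\infty\le V_f$, and Lemma~\ref{lem:ceiling} applies.

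\emph{Step 2 (running a rule).} Mark each load with probability
$\alpha(\ell)$. Give each marked load to an idle truck at its origin, real
or fictitious. If there is none, create a fictitious one. Fictitious
trucks move like real ones, but their loads are in fact rejected. Each
costs at most $R$ in total.

Let $Z_m(t)$ be the initial count in $m$, plus marked completions, minus
marked departures. Then $\E Z_m=Kz_m$, and exactly $\sup_t(-Z_m(t))_+$
fictitious trucks are created in $m$. By Doob's inequality, the marked
count of cell $j$ has expected maximal deviation at most
$2\sqrt{K\rho_j}$. Each cell enters the balances twice. So the rule earns
at least $K\Psi(\alpha,\Lambda)-4R\sqrt{n\rho K}$.

\emph{Step 3 (tables).} Call $\alpha$ a \emph{table} if, in each cell, it
is nondecreasing in $g$ and constant on time intervals of a grid of mesh
$1/K$. Take any rule with $z\ge0$ and average it over these intervals.
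This keeps its value, and changes the cumulative flow of cell $j$ by at
most $\rho_j/K$. Then move the accepted mass to the highest gains. It
follows that
$\sup_{\rm tables}\Psi(\cdot,\Lambda)\ge V_f-2R\rho/K$.

\emph{Step 4 (fitting).} Form $\widehat\Lambda$ by giving each training
load mass $1/K$, spread uniformly over its hour. Let $\hat\alpha$ maximize
$\Psi(\cdot,\widehat\Lambda)$ over tables. This is a finite LP, because
there are finitely many observed gains and each $z_m$ is piecewise
linear. Extend its solution monotonically to unobserved gains.

Let $e_j$ be the largest difference between the two gain measures of cell
$j$ on an upper half-line. Doob's inequality gives
$\E e_j\le2\sqrt{\rho_j/K}$. For a table, both $\alpha\in[0,1]$ and
$(g+R)\alpha\in[0,2R]$ are nondecreasing in $g$. So the two measures give
cumulative flows within $e_j$, and values within $3Re_j$. Hence
$|\Psi(\alpha,\widehat\Lambda)-\Psi(\alpha,\Lambda)|\le5R\sum_je_j$ for
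all tables at once. Therefore
\[
  \E\,\Psi(\hat\alpha,\Lambda)\ge V_f-2R\rho/K-20R\sqrt{n\rho/K}.
\]
Run $\hat\alpha$ as in Step~2.
\end{proof}

Letting $K\to\infty$ shows that $V_\infty=V_f$ in the lane model. So the
limit in Theorem~\ref{thm:main} extends the fluid value of \cite{C}.

\section{Limits of Online Control}
\label{sec:limits}

\begin{theorem}[Sharpness]
\label{thm:lower}
The following hold for all online policies $\pi$, even those that know
$\Lambda$.
\begin{enumerate}
\item[(a)] There is an absolute constant $c_0>0$ with this property.
  Whenever the integer $B$ divides $K$, some slotted model with $H=1$,
  $T=\rho=R=2$ and $V_B=V_\infty$ has
  \[ \Vstar(K)-V^\pi(K)\ge c_0\sqrt{BK}. \]
  It is also a lane model with $n=2B$ cells.
\item[(b)] Let $K_0,H\ge1$ be integers and $\beta=(H+1)2^H$. Some slotted
  model with $T=\rho=H$, $R=1$ and i.i.d.\ initial states has
  \[
    \frac{\Vstar(K_0)}{K_0}\ge\frac1{2\beta},\qquad
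    \frac{V^\pi(K)}K\le\frac{K}{\beta K_0^H}\quad\text{for all }K .
  \]
\end{enumerate}
\end{theorem}

Part (a) matches the slotted rate of Theorem~\ref{thm:main} in both $B$
and $K$, and the rate of Theorem~\ref{thm:lane} in both $n$ and $K$. With
$B=1$ it is a fixed model, so Corollary~\ref{cor:cells} is sharp too.
Part (b) shows that the power $K_0^H$ in Corollary~\ref{cor:scale} is
necessary. With $K=K_0$ and $H\ge2$, it also shows that no $o(K)$ regret
bound is uniform over all models with given $\rho$, $H$ and $R$.

\begin{proof}
\emph{Step 1 (the model for (a)).} We use $B$ copies of the classical
two-fare problem. Each of $B$ markets holds $k=K/B$ trucks. It has loads
of gain $1$ in the first hour and loads of gain $2$ in the second, each
with mass $1/B$. All loads go to an extra market with no demand. Put
$p=B$ on pairs of a truck and a second-hour load in the same market. This
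is a plan of value $2$, so $V_B=V_\infty$.

\emph{Step 2 (regret in one market).} Let $N_1,N_2$ be the two load
counts. They are independent and Poisson with mean $k$. Put
$D=(k-N_2)_+$. On the event $N_1\ge k$, the hindsight value is $2k-D$. A
policy that accepts $Y$ first-hour loads earns at most
\[
  Y+2\min\{N_2,k-Y\}=2k-D-|Y-D| .
\]
The pair $(Y,N_1)$ is independent of $N_2$. So the expected regret is at
least $\Pr(N_1\ge k)\min_y\E|y-D|$. Both $\Pr(N_1\ge k)$ and
$k^{-1/2}\min_y\E|y-D|$ are positive for each $k$. Both have positive
lower limits, by the central limit theorem. Summing over markets gives
$c_0B\sqrt k=c_0\sqrt{BK}$.

\emph{Step 3 (the model for (b)).} Put $P=\beta K_0^H$. Each hour has load
mass one. Initial states and marks are uniform modulo $P$. A truck may
serve one load per hour. A chain \emph{wins} if it has $H$ loads and its
initial state and marks sum to zero. Winning chains have value $1$, and
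all others have value $0$. A truck's state records its running sum, its
load count and its next available hour.

When the last hour starts, each truck can win with at most one mark. That
mark appears with probability at most $K/P$. This proves the online
bound.

\emph{Step 4 (hindsight at scale $K_0$).} The expected number of winning
chains is $K_0^{H+1}/P=K_0/\beta$. An hourly load count has second moment
at most $2K_0^2$. So the expected number of ordered pairs of $H$-load
chains that share a truck or a load is at most $\beta K_0^{2H+1}$. Two
distinct such chains both win with probability $P^{-2}$, since one
contains an item missing from the other. The expected number of unordered
conflicting winning pairs is thus at most $K_0/(2\beta)$. Delete one chain
from each pair. What remains is a packing of expected value at least
$K_0/(2\beta)$.
\end{proof}

\begin{remark}[Why the policy must change]
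\label{rem:fail}
Take one origin, $T=2$, occupation time $2$ and no terminal value.
First-hour loads have mass $2$ and reward $1$. Second-hour loads have mass
$1/2$ and reward $r>1$. With probability tending to one, the training
path has more first-hour loads than trucks. Each of them is then unserved
in some optimal packing, so its optimal dual is zero. The spatial gradient
of \cite{C} is also zero. That rule gives these loads score $1$ and spends
the whole fleet on them. Its ratio to the optimum tends to $2/(1+r)$. This
is the familiar failure of bid prices at ties \cite{TvR}. So a constant
loss under scarcity, as conjectured in \cite[Remark~4]{C}, does occur for
that rule. By Theorem~\ref{thm:main}, it can be avoided.
\end{remark}

\section{Discussion}

\paragraph{Slack vanishes with density.} Theorem~3 of \cite{C} obtains
slack linear in $K$ from disjoint copies of a small instance. The geography
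there grows with the fleet. When the demand law is fixed and only its
volume grows, Theorem~\ref{thm:main} gives $\bar L(K)-\Vstar(K)=o(K)$. So
the growth in slack per truck reported in \cite{C} cannot persist for the
exact bound under this scaling.

\paragraph{The cap replaces subcriticality.} Condition (A1) keeps spare
trucks everywhere. The cap asks only that a plan not rely on rare
coincidences between items. Every model has near-optimal plans of this
kind, by \eqref{eq:mono}. Clocks enter only through $v$, so no regeneration
argument is needed.

\section{Limitations}

The results are theoretical, and we ran no experiments. The general policy
costs $O(K^2)$ per decision; only the policy of Theorem~\ref{thm:lane} is a
table lookup. The constant $C$ can grow exponentially in $H$, so
\eqref{eq:main} may say little for small fleets. The cap $B_0$ in
Corollary~\ref{cor:cells} depends on $\Lambda$. If no bound on it is known,
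a slowly growing $B$ costs a factor $\sqrt B$. We do not know whether the
factor $\sqrt{\ln K}$ is needed outside slotted models. Finally, as in
\cite{C}, transitions are deterministic and the training path has the same
law as the evaluation path.

\section{Conclusion}

One sample path is enough to dispatch a large fleet with a vanishing
certified gap per truck, whatever the contention and the clock dynamics.
In finite hourly models and in the lane model the gap is $O(\sqrt K)$, and
no online policy has a better worst-case order.

\appendix

\section{Completing the Proof of Theorem~\ref{thm:main}: the Dispatch
Estimate}
\label{sec:app}

We prove \eqref{eq:ledger}. The training data are fixed throughout. We
first bound the rounding loss on a fixed instance, and then average over
instances. Sums over $h$ run over the realized chains of all trucks, and
sums over $\ell$ run over $\xi$. Loads are compared by arrival time, and
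$0/0=0$.

\subsection{Dependent rounding}

The following procedure is from \cite{Sri}.

\begin{lemma}
\label{lem:dep}
Let $q\in[0,1]^K$ and $Q=\sum_kq_k$. In $O(K)$ steps one can draw
indicators $I_k$ with means $q_k$, such that
$\sum_kI_k\in\{\lfloor Q\rfloor,\lceil Q\rceil\}$ and
\[
  \Var\Bigl(\sum_k\theta_kI_k\Bigr)\le2\sum_k\theta_k^2\Var I_k
  \qquad\text{for all }\theta\in\mathbb R^K .
\]
\end{lemma}

\begin{proof}
Add a coordinate $q_0=\lceil Q\rceil-Q$, and put $\theta_0=0$. While two
coordinates are fractional, move a random mean-zero amount between them,
staying in $[0,1]$, so that one becomes integral. The total is a fixed
integer, so all coordinates end integral. Each coordinate is a martingale.
Each product of two distinct coordinates is a supermartingale. So the final
covariances $c_{jk}$ are nonpositive for $j\ne k$, and each row of $(c_{jk})$
sums to zero. Hence
\[
  \Var\Bigl(\sum_k\theta_kI_k\Bigr)
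  =\sum_{j<k}|c_{jk}|(\theta_j-\theta_k)^2\le2\sum_k\theta_k^2c_{kk}.
  \qedhere
\]
\end{proof}

\subsection{Rounding on a fixed instance}

For a nonempty feasible chain $h$, let $\Delta(h)$ be the change in $v$ due
to its last load. Put $\Delta=0$ on other chains, so $|\Delta|\le2R$.
Define
\[
  G(h,\ell)=\sum_{\ell'\ge\ell}a(h\ell'),\qquad
  w_\ell=\sum_h\frac{a(h\ell)^2}{G(h,\ell)},
\]
and three error terms:
\[
  \mathcal E_1=\sum_h\Bigl(\sum_\ell a(h\ell)-a(h)\Bigr)_+,\qquad
  \mathcal E_2=\sum_\ell\Bigl(\sum_ha(h\ell)-1\Bigr)_+,\qquad
  \mathcal E_3=\sum_\ell\sqrt{w_\ell}.
\]
They measure overuse of trucks, overuse of loads, and fluctuation of the
bids.

\begin{lemma}[Online chain rounding]
\label{lem:round}
Given $\xi$ and the initial states, the policy's expected value is at least
\[
  \sum_ha(h)\Delta(h)-4RH\mathcal E_1-2R\mathcal E_2-4R\mathcal E_3 .
\]
\end{lemma}

\begin{proof}
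\emph{Step 1 (exact marginals).} Put $y(h)=1$ for empty $h$. For $\ell$
later than the loads of $h$, define recursively
\[
  b(h,\ell)=y(h)-\sum_{\ell'<\ell}y(h\ell'),\qquad
  y(h\ell)=\min\{b(h,\ell),a(h\ell)\}.
\]
A truck with nominal chain $h$ just before $\ell$ has budget $b(h,\ell)$.
Given all earlier draws, it moves to $h\ell$ with probability
$y(h\ell)/b(h,\ell)$. By induction over arrivals, the truck holds $h$ just
before $\ell$ with probability $b(h,\ell)$. It passes through $h$ with
probability $y(h)$.

\emph{Step 2 (truncation).} Let
\[
  d(h)=\sum_\ell\bigl(a(h\ell)-y(h\ell)\bigr)
  =\Bigl(\sum_\ell a(h\ell)-y(h)\Bigr)_+ .
\]
This is at most the term of $h$ in $\mathcal E_1$, plus $a(h)-y(h)$. The sum
of $a(h)-y(h)$ over $|h|=j$ equals the sum of $d$ over length $j-1$, and is
zero for $j=0$. By induction, $\sum_{|h|=j}d(h)\le\mathcal E_1$ for each
$j$. Since $d=0$ at length $H$,
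\begin{equation}
  \sum_hd(h)\le H\mathcal E_1 .
  \label{eq:trunc}
\end{equation}
The final nominal chains therefore have expected total value
$\sum_hy(h)\Delta(h)\ge\sum_ha(h)\Delta(h)-2RH\mathcal E_1$.

\emph{Step 3 (retirements).} A retirement costs at most $2R$ relative to the
truck's final nominal chain. Let $Q_\ell=\sum_kq_k$ be the total bid on
$\ell$. At most $(\sum_kI_k-1)_+$ trucks retire at $\ell$. By
Lemma~\ref{lem:dep}, this has mean $\E(Q_\ell-1)_+$.

\emph{Step 4 (bids from depleted budgets).} Call $(h,\ell)$ \emph{regular}
if $b(h,\ell)\ge G(h,\ell)/2$. Split $Q_\ell=Q'_\ell+Q''_\ell$ into regular
bids and the rest. Fix $h$, and let $\ell$ be its first irregular load, if
any. From $\ell$ on, the total of $y(h\ell')$ is at most $b(h,\ell)$. Hence
$d(h)\ge G(h,\ell)-b(h,\ell)>b(h,\ell)$. So the irregular flow out of $h$ is
at most $d(h)$. By Step~1 and \eqref{eq:trunc},
$\sum_\ell\E Q''_\ell\le H\mathcal E_1$.

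\emph{Step 5 (regular bids concentrate).} Fix $\ell$ and let $q'_k$ be the
contribution of truck $k$ to $Q'_\ell$. It is a function of that truck's
nominal chain. By Step~1, its conditional mean given the draws up to any
earlier arrival depends only on that truck's chain at the time. So the
increment of this conditional mean at a draw has the form
$\theta_k(I_k-q_k)$, with $\theta_k$ known before the draw. Apply
Lemma~\ref{lem:dep} at each draw and add the martingale variances:
\[
  \Var Q'_\ell\le2\sum_k\Var q'_k
  \le2\sum_{h:\,(h,\ell)\text{ regular}}\frac{y(h\ell)^2}{b(h,\ell)}
  \le4w_\ell .
\]
Also $\E Q'_\ell\le\sum_ha(h\ell)$. With Step~4,
\[
  \sum_\ell\E(Q_\ell-1)_+\le\mathcal E_2+2\mathcal E_3+H\mathcal E_1 .
\]
Combine this with Steps~2 and~3.
\end{proof}

\subsection{Concentration of chain sums}

Put $W=\sum_hK^{-|h|-1}=\sum_{j\le H}\binom NjK^{-j}$. Then
$W\le(1+N/K)^H$. The ratio $N/K$ is distributed as an average of $K$
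Poisson variables of mean $\rho$. So each of its moments is bounded
uniformly in $K$.

\begin{lemma}
\label{lem:conc}
For bounded $\phi$, the sum $Z=\sum_hK^{-|h|-1}\phi(h)$ has mean
$\int\phi\,d\nu$ and variance at most $C\|\phi\|_2^2/K$.
\end{lemma}

\begin{proof}
\emph{Step 1 (initial states).} By \eqref{eq:mecke}, the mean of $Z$ given
the initial states is $K^{-1}\sum_k\int\phi(x_k;s)\,\Lambda^*(ds)$. The $x_k$
are independent, with average law $\mu$. So this has mean $\int\phi\,d\nu$
and variance at most $A\|\phi\|_2^2/K$.

\emph{Step 2 (loads).} Adding a load $\ell$ changes $Z$ by
$K^{-1}\sum_hK^{-|h|-1}\phi(h\cup\ell)$. By Cauchy--Schwarz, the square of
this change is at most $K^{-2}W\sum_hK^{-|h|-1}\phi(h\cup\ell)^2$. By
\eqref{eq:mecke}, its mean is at most
\[
  K^{-2}\,\E\bigl(1+(N+H)/K\bigr)^H\int\phi(h\cup\ell)^2\,\nu(dh).
\]
Now apply \eqref{eq:poincare} given the initial states, and use
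$\iint\phi(h\cup\ell)^2\,d\nu\,d\Lambda\le H\|\phi\|_2^2$. The expected
conditional variance is at most $C\|\phi\|_2^2/K$.
\end{proof}

\subsection{Adding up the losses}

\begin{proposition}[Step 2 of Theorem~\ref{thm:main}]
\label{prop:ledger}
Given the training data, the expected value of $\pi_B$ is at least
\eqref{eq:ledger}.
\end{proposition}

\begin{proof}
We average each term of Lemma~\ref{lem:round}. Splitting a chain into a
prefix and a continuation gives three identities:
\begin{equation}
  \int F\Delta\,d\nu=J(\bar p),\qquad
  \int F(h\ell)\,\Lambda(d\ell)=F(h)-\bar p(h),\qquad
  \int F(h\ell)\,\nu(dh)=u_{\bar p}(\ell).
  \label{eq:flow}
\end{equation}
For the empty chain at $x$, $F$ equals $u_{\bar p}(x)$.

\emph{Step 1 (reward).} By \eqref{eq:mecke} and \eqref{eq:flow},
\[
  \E\sum_ha(h)\Delta(h)=K\int\Fh\Delta\,d\nu
  \ge KJ(\bar p)-2RK\|\Fh-F\|_1 .
\]

\emph{Step 2 (trucks).} For a fixed chain $h$ put
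$Y_h=K^{-1}\sum_\ell\Fh(h\ell)$. Inserting the loads of $h$ into $\xi$ does
not change $Y_h$. So \eqref{eq:mecke} gives
\[
  \E\mathcal E_1=K\int\E\bigl(Y_h-K^{|h|}a(h)\bigr)_+\,\nu(dh).
\]
Here $K^{|h|}a(h)$ is $\Fh(h)$ for nonempty $h$, and $1$ for empty $h$. The
variance of $Y_h$ is $K^{-1}\int\Fh(h\ell)^2\,\Lambda(d\ell)$. By
\eqref{eq:flow}, its mean is at most
$F(h)+\int|\Fh-F|(h\ell)\,\Lambda(d\ell)$. Hence
\[
  \E\mathcal E_1\le2K\|\Fh-F\|_1+K\int(u_{\bar p}-1)_+\,d\mu
  +\sqrt{AK}\,\|\Fh\|_2 .
\]

\emph{Step 3 (loads).} For a fixed load $\ell$ put
$Z_\ell=\sum_hK^{-|h|-1}\Fh(h\ell)$. Inserting $\ell$ does not change
$Z_\ell$. So $\E\mathcal E_2=K\int\E(Z_\ell-1)_+\,\Lambda(d\ell)$. Apply
Lemma~\ref{lem:conc} with $\phi(h)=\Fh(h\ell)$, and use the last identity in
\eqref{eq:flow}:
\[
  \E\mathcal E_2\le K\|\Fh-F\|_1+K\int(u_{\bar p}-1)_+\,d\Lambda
  +C\sqrt K\,\|\Fh\|_2 .
\]

\emph{Step 4 (fluctuations, general case).} Assume $N\ge1$, since otherwise
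$\mathcal E_3=0$. Put $\delta_h=MK^{-|h|-1}$. Then $a(h\ell)\le\delta_h$ and
$\sum_h\delta_h=MW$. Writing $a=a(h\ell)$ and $G=G(h,\ell)$,
\[
  \frac{a^2}G\le a\min\Bigl\{1,\frac{\delta_h}G\Bigr\}
  \le\int_{G-a}^{G}\min\Bigl\{1,\frac{\delta_h}u\Bigr\}\,du .
\]
For fixed $h$, these intervals have disjoint interiors and lie in
$[0,N\delta_h]$. So $\sum_\ell w_\ell\le MW(1+\ln N)$. Cauchy--Schwarz and
$\ln N\le\ln K+N/K$ give
\[
  \E\mathcal E_3\le\E\sqrt{NMW(1+\ln N)}\le C\sqrt{KM\ln(eK)} .
\]

\emph{Step 5 (fluctuations, slotted case).} By induction in
\eqref{eq:update}, prices depend on a load only through its hour and mark.
Also $a(h\ell)=0$ unless all loads of $h$ lie in hours before that of $\ell$.
For such $h$, $a(h\ell)$ depends on $\ell$ only through its hour and mark,
because continuations within the same hour are infeasible.

Fix an hour. Condition on the initial states, the loads of all other hours,
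and the number of loads in this hour. Its marks, in arrival order, are
i.i.d. Let $\ell$ be its $j$th load from the end. Then $G(h,\ell)$ is at
least the sum of $a(h\ell')$ over the last $j$ loads of the hour. By
symmetry, $a(h\ell)/G(h,\ell)$ has conditional mean at most $1/j$. So
$w_\ell$ has conditional mean at most $MW/j$. With $N_1,\dots,N_T$ the hourly
counts,
\[
  \E\mathcal E_3\le\E\Bigl[\sqrt{MW}\,\sum_{i=1}^T2\sqrt{N_i}\Bigr]
  \le2\,\E\sqrt{MWTN}\le C\sqrt{TKM}.
\]

\emph{Step 6 (total).} Steps~4 and~5 give
$\E\mathcal E_3\le C\sqrt{\kappa KM}$. Substituting this and Steps~1--3 into
Lemma~\ref{lem:round} gives \eqref{eq:ledger}.
\end{proof}

\end{document}
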